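\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Recovering constraint parameters from optimal values alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse optimization usually imputes constraints from observed decisions. We show that optimal objective values can suffice. The forward problem is convex, has bounded variables and a fixed penalty on constraint violation (exact when the multipliers lie below it), and has constraints that are linear in bounded unknown parameters. Its right-hand sides and costs are observed, and vary around arbitrary forecasts with a known smooth density. A first-order method then matches the observed values, up to the noise, using polynomially many observations and forward solves. For i.i.d.\ instances and independent noise with a well-separated median of zero, the imputed model also approximates the hidden decisions and dual prices. For linear programs over a box, it recovers each coefficient whose constraint binds sufficiently often while its variable is between its bounds. Under similar conditions we recover interval uncertainty sets and, given the nominal coefficients and deviations, budgets of uncertainty. If either the right-hand side or the cost is held fixed, predicting optimal values is at least as hard as learning DNF formulas.
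\end{abstract}

\noindent\emph{Keywords:} linear programming, inverse optimization, robust optimization, parameter estimation

\section{Introduction}

Inverse optimization (IO) infers the unknown parameters of a \emph{forward problem} from its observed behavior. When only the objective is unknown, the inverse problem is often convex \citep{ahuja,barmann}. Unknown constraint coefficients are harder to impute, because they multiply unobserved dual variables in the optimality conditions. \citet{chan} overcome this difficulty for a single observed decision and a free cost vector. They impute a constraint matrix, an interval uncertainty set or a cardinality constrained uncertainty set by solving a linear number of convex problems. A single decision does not in general identify these parameters, and they leave open the tractability of extensions with restricted costs, many noisy observations, or nonlinear constraints.

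Several other methods impute constraints from multiple observations. \citet{birge} use both primal and dual information. \citet{ghobadi} construct a feasible region that is compatible with given decisions. \citet{aswani} give a consistent estimator whose computation is NP-hard. \citet{tan} and \citet{ren} treat general models by applying local methods to nonconvex formulations. \citet{jabbari} predict the solutions of an unknown linear program, with a mistake bound that grows with the number of edges of its feasible region. All of these methods observe decisions. The inverse optimal value problem of \citet{ahmed} does not, but it chooses a cost vector for known constraints, and it is NP-hard.

In this paper, we ask whether the constraints can be recovered when \emph{neither} the primal nor the dual solution is observed. Each instance reveals its right-hand side, its cost vector, and one noisy number, the optimal value. We show that the answer is yes if the right-hand sides and costs contain a small amount of randomness with a known distribution. The base instances may be arbitrary, as in smoothed analysis \citep{spielman}, although here the perturbation is visible to the observer. The method needs no good starting point, no knowledge of the active constraints and no bound on the condition numbers of bases. To our knowledge, it is the first method with a polynomial guarantee for recovering a general constraint matrix or an uncertainty set from optimal values. It accommodates given costs, many noisy observations and nonlinear constraints, though in a different observation model from that of \citet{chan}.

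The idea is easiest to see for a linear program. Let $(x,\pi)$ be the hidden primal-dual solution and let $(\hat x,\hat\pi)$ be the solution of the current model. The gradient of the prediction error with respect to the matrix is a multiple of $\hat\pi\hat x\tp$, and following it can end in a spurious local minimum. We instead use $\pi\hat x\tp$ when the prediction is too low and $-\hat\pi x\tp$ when it is too high. Duality shows that these \emph{crossed} directions separate the current matrix from the true one. Each is linear in the hidden solution, and the hidden solution is the gradient of the optimal value with respect to the data. Integration by parts therefore gives an unbiased estimate of the direction from a single observed value.

The ingredients have precedents. The duality inequalities are of the kind used to derive marginal values \citep{williams}. Estimating derivatives by integration by parts is classical \citep{stein,stoker}, and has been used in bandit optimization \citep{flaxman} and to train neural networks \citep{janzamin}. Replacing the gradient of a nonconvex loss by a separating direction appears in \citet{kalai}, and our update rule is the one analyzed by \citet{zinkevich}. Our contribution is the crossed direction, its extension to nonlinear and robust constraints, and the passage from values to solutions and coefficients.

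\subsection{Motivating applications}

Consider first a firm or a power system whose total operating cost is reported while its production plan is private. Demands and input prices are often public, and are forecast with explicit error models. Our results give conditions under which these records determine the technology matrix, and hence the private plans. They also show that withholding decisions need not keep a model confidential.

Second, a robust planner may report the cost of each plan without disclosing how much uncertainty it protects against. Under corresponding conditions, the reported costs reveal the uncertainty set parameters. In both settings, an observer who can perturb the inputs slightly can supply the required randomness herself.

\subsection{Organization of paper and overview of main results}

Section~\ref{sec:general} gives the method and its two main guarantees, for optimal values (Theorem~\ref{thm:online}) and for primal and dual solutions (Theorem~\ref{thm:solutions}). Sections~\ref{sec:nominal}--\ref{sec:ccu} recover the parameters themselves in the three forward problems of \citet{chan}; see Table~\ref{tab}. Section~\ref{sec:nominal} also shows that neither source of randomness can be dropped, under a standard cryptographic assumption. The proofs of Lemmas~\ref{lem:basic} and~\ref{lem:parts} are in the appendix.

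\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Forward problem & Recovered & Required while constraint $i$ binds & Result\\
\midrule
Nominal & $a_{ij}$ & $x_j$ lies between its bounds & Theorem~\ref{thm:nominal}\\
Interval & $a_{ij}$ and $\alpha_{ij}$ & the same, for each sign of $x_j$ & Theorem~\ref{thm:interval}\\
Cardinality constrained & $\Gamma_i$, given $A,\alpha$ & a larger budget would add protection & Theorem~\ref{thm:budget}\\
\bottomrule
\end{tabular}
\caption{Parameter recovery under Assumptions~\ref{as:forward}--\ref{as:iid}. Each theorem measures its requirement by a weight $w$. The number of observations and linear programs is polynomial in $1/w$.}
\label{tab}
\end{table}

\subsection{Notation}

Constraints are indexed by $I=\{1,\dots,m\}$ and variables by $J=\{1,\dots,n\}$, and $k=m+n$. We write $z_+=\max\{z,0\}$. The norm $\norm{\cdot}$ is Euclidean, also for matrices of parameters, and $\norm{\cdot}_{\rm op}$ is the operator norm. For an interval $Q=[q_0,q_1]$, let $\omega_Q(z)=(\min\{z-q_0,q_1-z\})_+$, and let $\omega=\omega_{[0,1]}$. Finally, $\varphi(z)=\frac{15}{16}(1-z^2)_+^2$ is a probability density on $[-1,1]$.

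\section{Convex optimization with linear parameters}\label{sec:general}

In this section, the constraints are $g_i(x;\theta)\ge b_i$ for $i\in I$, where
\[
g_i(x;\theta)=\sum_{l=1}^p\theta_l\,g_{il}(x).
\]
The functions $g_{il}:\R^n\to\R$ are known. The true parameter $\theta^*$ lies in a known set $\Omega$, which expresses side constraints and may fix some coordinates. For data $d=(b,c)\in\R^k$, the forward problem is
\begin{equation}\label{eq:forward}
V(\theta;d)=\min_{x\in X}\Big\{c\tp x+\sum_{i\in I}\big(b_i-g_i(x;\theta)\big)_+\Big\}
=\min_{x\in X}\max_{\pi\in[0,1]^m}L(x,\pi;\theta,d),
\end{equation}
where $L(x,\pi;\theta,d)=c\tp x+\pi\tp(b-g(x;\theta))$. The penalty keeps every candidate model feasible. Whenever the problem with hard constraints has Lagrange multipliers below 1, it has the same value and solutions as \eqref{eq:forward}. Any other bound on the multipliers reduces to this one by scaling the rows.

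\begin{assumption}\label{as:forward}
The sets $X\subseteq[-1,1]^n$ and $\Omega\subseteq\R^p$ are nonempty, compact and convex. The indices $l$ split into two groups $P_1$ and $P_2$. For $l\in P_1$, each $g_{il}$ is continuously differentiable, and $\sum_{l\in P_1}\theta_lg_{il}$ is concave for all $\theta\in\Omega$. For $l\in P_2$, each $g_{il}$ is concave and $\theta_l\ge0$ on $\Omega$.
\end{assumption}
\noindent
The first group covers linear and convex quadratic constraints. The second covers protection terms such as $-\alpha_{ij}|x_j|$.

A \emph{slope} $h_{il}$ of $g_{il}$ at $\hat x\in X$ is its gradient if $l\in P_1$, and any supergradient if $l\in P_2$. Given slopes, let $H(\theta)$ be the matrix with rows $\sum_l\theta_lh_{il}\tp$, and let
\[
\bar g(x;\theta)=g(\hat x;\theta)+H(\theta)(x-\hat x).
\]
Then $\bar g$ is linear in $\theta$, and $\bar g(x;\theta)\ge g(x;\theta)$ for \emph{every} $\theta\in\Omega$. We fix $R,K\ge1$ such that $\norm\theta\le R$ on $\Omega$ and
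\[
\norm{g(\hat x;\theta)}\le K\norm\theta,\qquad\norm{H(\theta)}_{\rm op}\le K\norm\theta
\]
for all $\theta\in\R^p$, all $\hat x\in X$ and all slopes at $\hat x$. Integrating along segments shows that $g(\cdot;\theta)$ is $K\norm\theta$-Lipschitz on $X$.

To \emph{solve} the forward problem at $(\theta,d)$ with tolerance $\zeta$ means to return a number $v$, points $\hat x\in X$ and $\hat\pi\in[0,1]^m$, and slopes at $\hat x$, such that
\begin{equation}\label{eq:solve}
\max_{\pi\in[0,1]^m}L(\hat x,\pi;\theta,d)-\zeta\;\le\;v\;\le\;
\min_{x\in X}\big\{c\tp x+\hat\pi\tp(b-\bar g(x;\theta))\big\}+\zeta.
\end{equation}
We take the output to be a measurable function of $(\theta,d)$.

\begin{lem}\label{lem:basic}
Let $\theta,\theta'\in\Omega$ and $d,d'\in\R^k$.
\begin{enumerate}
\item[(a)] $|V(\theta;d)-V(\theta';d')|\le\sqrt mK\norm{\theta-\theta'}+\norm{d-d'}_1$.
\item[(b)] $V(\theta;\cdot)$ is convex in $b$ and concave in $c$. For almost every $d$, the saddle point of \eqref{eq:forward} is unique and satisfies $\nabla_dV=(\pi,x)$.
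\item[(c)] Condition \eqref{eq:solve} can be met with $\zeta=0$, and it implies $|v-V(\theta;d)|\le\zeta$.
\end{enumerate}
\end{lem}

\subsection{Inverse optimization method}

In round $t=1,\dots,T$, we observe $d_t=(b_t,c_t)$ and $y_t=V(\theta^*;d_t)+e_t$. Let $\mathcal F_t$ be the $\sigma$-field of everything determined before $d_t$ is drawn, including all earlier rounds.

\begin{assumption}\label{as:data}
Given $\mathcal F_t$, the vector $d_t$ has a density $f_t$ with an integrable weak gradient. The \emph{score} $s_t=-\nabla f_t(d_t)/f_t(d_t)$ is available to the observer, and $\E[s_ts_t\tp\mid\mathcal F_t]\preceq\sigma^{-2}\mathrm{Id}$ for some $\sigma\in(0,1]$. The error $e_t$ is $\mathcal F_t$-measurable, and $\E e_t^2\le\nu^2$.
\end{assumption}
\noindent
For example, let $d_t$ be an observed forecast $\bar d_t$ plus $N(0,\sigma^2\mathrm{Id})$ noise, so that $s_t=(d_t-\bar d_t)/\sigma^2$. An adversary who sees the past may choose the forecasts. Bounded perturbations, such as scaled draws from $\varphi$, also qualify. The condition on $e_t$ says that the error does not react to the current perturbation. It holds for independent noise.

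Given a target $\varepsilon\in(0,\sigma]$, set
\[
B=\nu+3\sqrt mKR,\qquad\tau=\frac{\varepsilon}{8k},\qquad G=\frac{4kKB}{\tau},\qquad\eta=\frac{2R}{G\sqrt T}.
\]
The method starts from any $\theta_1\in\Omega$ and performs three steps in round $t$.
\begin{enumerate}
\item Draw $\xi\in\R^k$ with independent coordinates from $\varphi$, and let $\rho_j=4\xi_j/(1-\xi_j^2)$. Set $d'=d_t+\tau\xi$ and $r=(r_b,r_c)=s_t-\rho/\tau$.
\item Solve the forward problem at $(\theta_t,d')$ with tolerance $\varepsilon/8$, obtaining $v,\hat x,\hat\pi,H,\bar g$.
\item Let $\theta_{t+1}$ be the projection of $\theta_t-\eta\gamma_t$ onto $\Omega$, where $\gamma_t$ is defined by
\begin{equation}\label{eq:gamma}
\gamma_t\tp\Delta=(y_t-v)_+\,r_b\tp g(\hat x;\Delta)+(v-y_t)_+\,\hat\pi\tp H(\Delta)r_c-\one\{y_t<v\}\,\hat\pi\tp\bar g(0;\Delta)
\end{equation}
for all $\Delta\in\R^p$.
\end{enumerate}

The analysis rests on two lemmas. The first bounds the prediction error on each side by a linear function of $\theta-\theta^*$.

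\begin{lem}\label{lem:cross}
Let $(x,\pi)$ be a saddle point at $(\theta^*,d)$. Let $v,\hat x,\hat\pi,\bar g$ solve the forward problem at $(\theta,d')$ with tolerance $\zeta$, and let $\zeta'=\zeta+\norm{d-d'}_1$. Then
\begin{align*}
V(\theta^*;d)-v&\le\pi\tp g(\hat x;\theta-\theta^*)+\zeta',\\
v-V(\theta^*;d)&\le-\hat\pi\tp\bar g(x;\theta-\theta^*)+\zeta'.
\end{align*}
\end{lem}
\begin{proof}
All coordinates of primal and dual points lie in $[-1,1]$, so \eqref{eq:solve} also holds at $(\theta,d)$ with tolerance $\zeta'$. Hence $v\ge L(\hat x,\pi;\theta,d)-\zeta'$. Since $x$ minimizes $L(\cdot,\pi;\theta^*,d)$, we have $V(\theta^*;d)\le L(\hat x,\pi;\theta^*,d)$. Subtracting gives the first inequality.

Likewise, $v\le c\tp x+\hat\pi\tp(b-\bar g(x;\theta))+\zeta'$. Since $\pi$ maximizes $L(x,\cdot;\theta^*,d)$ and $\bar g\ge g$ at $\theta^*$,
\[
V(\theta^*;d)\ge L(x,\hat\pi;\theta^*,d)\ge c\tp x+\hat\pi\tp(b-\bar g(x;\theta^*)).
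\]
Subtracting gives the second inequality.
\end{proof}

The second lemma records the two ways in which we use the randomness of the data.

\begin{lem}\label{lem:parts}
Let Assumption~\ref{as:data} hold, and condition on $\mathcal F_t$.
\begin{enumerate}
\item[(a)] $\E\norm r^2\le11k/\tau^2$. If $F(d,d')$ is measurable and Lipschitz in $d$, and if $F$ and $\nabla_dF$ are almost surely bounded at $(d_t,d')$, then $\E[F(d_t,d')\,r\mid d']=\E[\nabla_dF(d_t,d')\mid d']$.
\item[(b)] If $F(d)$ takes values in an interval of length $\ell$, then $|\E F(d_t+u)-\E F(d_t)|\le\ell\norm u/(2\sigma)$ for every $u\in\R^k$.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:online}
Let Assumptions~\ref{as:forward} and~\ref{as:data} hold, let $0<\varepsilon\le\sigma$, and let $T\ge(128\,k^2KRB)^2/\varepsilon^4$. Then
\[
\frac1T\sum_{t=1}^T\E\big|y_t-V(\theta_t;d_t)\big|\;\le\;\frac1T\sum_{t=1}^T\E|e_t|+\varepsilon.
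\]
\end{thm}

\begin{rmk}\label{rmk:time}
Each round uses one forward solve and one projection. The tolerance allows $(\theta_t,d')$ to be rounded to inverse polynomial precision before solving. In Sections~\ref{sec:nominal}--\ref{sec:ccu}, where $X$ is a box, a forward solve reduces to linear programming. If $\Omega$ is a product of boxes and simplices, the method therefore takes polynomially many arithmetic operations.
\end{rmk}

\begin{proof}
Fix a round, and let $(x,\pi)$ be the hidden saddle point at $(\theta^*,d_t)$. Define the ideal direction $\gamma_t^\circ$ by
\[
(\gamma_t^\circ)\tp\Delta=\one\{y_t>v\}\,\pi\tp g(\hat x;\Delta)-\one\{y_t<v\}\,\hat\pi\tp\bar g(x;\Delta).
\]
Lemma~\ref{lem:cross} applies with $\zeta'\le\varepsilon/8+k\tau=\varepsilon/4$. We use its first inequality if $y_t>v$ and its second if $y_t<v$. Since $V(\theta^*;d_t)=y_t-e_t$, we get
\[
(\gamma_t^\circ)\tp(\theta_t-\theta^*)\ge|y_t-v|-|e_t|-\varepsilon/4,
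\]
which also holds when $y_t=v$. By Lemma~\ref{lem:basic}, $|v-V(\theta_t;d_t)|\le\varepsilon/4$. Therefore
\begin{equation}\label{eq:ideal}
|y_t-V(\theta_t;d_t)|-|e_t|\le(\gamma_t^\circ)\tp(\theta_t-\theta^*)+\varepsilon/2.
\end{equation}
The same lemma gives
\begin{equation}\label{eq:residual}
|y_t-v|\le|e_t|+2\sqrt mKR+\varepsilon/4\le|e_t|+3\sqrt mKR.
\end{equation}

Next, we show that $\gamma_t$ is an unbiased estimate of $\gamma_t^\circ$. Conditioning on $\mathcal F_t$ and $d'$ fixes $e_t,v,\hat x,\hat\pi$ and $H$, while $y_t$ remains a Lipschitz function of $d_t$. By Lemma~\ref{lem:basic}(b) and the chain rule, almost everywhere,
\[
\nabla_b(y_t-v)_+=\one\{y_t>v\}\,\pi,\qquad\nabla_c(v-y_t)_+=-\one\{y_t<v\}\,x.
\]
By Lemma~\ref{lem:parts}(a), these two vectors have the same conditional means as $(y_t-v)_+r_b$ and $(v-y_t)_+r_c$, respectively. Since $\bar g(x;\Delta)=\bar g(0;\Delta)+H(\Delta)x$, comparison with \eqref{eq:gamma} shows that
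\begin{equation}\label{eq:unbiased}
\E[\gamma_t\mid\mathcal F_t]=\E[\gamma_t^\circ\mid\mathcal F_t].
\end{equation}

We now bound the second moment. We have $\norm{\hat\pi}\le\sqrt m$ and $\norm{\bar g(0;\Delta)}\le K(1+\sqrt n)\norm\Delta$, so
\[
\norm{\gamma_t}\le\sqrt mK\big(|y_t-v|\,\norm r+2\sqrt k\big).
\]
By \eqref{eq:residual}, Lemma~\ref{lem:parts}(a) and $B\ge3$,
\[
(\E\norm{\gamma_t}^2)^{1/2}\le\sqrt mK\big(B\sqrt{11k}/\tau+2\sqrt k\big)\le G.
\]

Finally, projection onto $\Omega$ does not increase the distance to $\theta^*$, so
\[
\norm{\theta_{t+1}-\theta^*}^2\le\norm{\theta_t-\theta^*}^2-2\eta\,\gamma_t\tp(\theta_t-\theta^*)+\eta^2\norm{\gamma_t}^2.
\]
Summing over $t$ and taking expectations yields
\[
\frac1T\sum_{t=1}^T\E\,\gamma_t\tp(\theta_t-\theta^*)\le\frac{2R^2}{\eta T}+\frac{\eta G^2}{2}
=\frac{64k^2KRB}{\varepsilon\sqrt T}\le\frac\varepsilon2.
\]
Since $\theta_t$ is $\mathcal F_t$-measurable, \eqref{eq:unbiased} and \eqref{eq:ideal} complete the proof.
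\end{proof}

Two features of the construction explain why values suffice. First, the model is solved at $d'$ rather than at $d_t$. Its solution, which may be discontinuous in the data, then stays fixed during the integration by parts. Second, $\bar g$ uses the slopes of the \emph{current} model. For a robust constraint, these encode the current model's worst-case scenario. The true worst-case scenario is never needed, so the auxiliary rows of a robust counterpart do not have to be perturbed.

\begin{rmk}
The objective can be imputed along with the constraints. To include an unknown term $-g_0(x;\theta)$, such as a fixed hidden part of the cost vector, append $g_0$ as an extra row subject to Assumption~\ref{as:forward}. The observer sets $b_0=KR+4+4\xi_0$, with $\xi_0$ drawn from $\varphi$, and adds $b_0$ to $y_t$. Since $b_0\ge g_0$, the penalty of the new row is exactly $b_0-g_0(x;\theta)$, and Assumption~\ref{as:data} still holds.
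\end{rmk}

\subsection{Recovering decisions and prices}

To extract a single model and evaluate it on new instances, we make a further assumption.

\begin{assumption}\label{as:iid}
Each $(d_t,e_t)$ is a copy of a pair $(d,e)$ and is independent of earlier rounds. The error $e$ is independent of $d$. For some $\kappa>0$ and all $z\in[0,1]$, both $\Pr(e>z)$ and $\Pr(e<-z)$ are at most $\frac12-\kappa z$.
\end{assumption}
\noindent
The last condition says that zero is a well-separated median of the noise. It holds for centered Gaussian noise, and with $\kappa=\frac12$ for exact observations.

Let $\hat\theta$ be an iterate chosen uniformly from $\theta_1,\dots,\theta_T$. For the rest of the paper, $d$ is a fresh instance, $(x,\pi)$ and $(\hat x,\hat\pi)$ are the saddle points at $(\theta^*,d)$ and $(\hat\theta,d)$, and expectations are over both $\hat\theta$ and $d$.

\begin{thm}\label{thm:solutions}
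Let Assumptions~\ref{as:forward}--\ref{as:iid} hold and let $\delta\in(0,1]$. Run the method with $\varepsilon=\min\{\sigma,\kappa\delta^2\}$ and $T$ as in Theorem~\ref{thm:online}. Set $\lambda=13nKR\sqrt{\delta/\sigma}$. Then, for all $i\in I$ and $j\in J$,
\begin{enumerate}
\item[(a)] $\E|V(\hat\theta;d)-V(\theta^*;d)|\le\delta$;
\item[(b)] $\E|\hat x_j-x_j|\le5\sqrt{\delta/\sigma}$ and $\E|\hat\pi_i-\pi_i|\le5\sqrt{\delta/\sigma}$;
\item[(c)] $\E\big[\omega(\pi_i)\,|g_i(x;\hat\theta)-g_i(x;\theta^*)|\big]\le\lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $\Psi(z)=2\int_0^{|z|}\min\{u,1\}\,du$. This function is convex and equals $z^2$ on $[-1,1]$. For $z\ge0$,
\[
\E|e+z|-\E|e|=\int_0^z\big(1-2\Pr(e<-u)\big)\,du\ge\kappa\Psi(z),
\]
and the case $z\le0$ is symmetric. Let $U(d)=V(\theta^*;d)-V(\hat\theta;d)$. Theorem~\ref{thm:online} and Jensen's inequality give $\kappa\Psi(\E|U(d)|)\le\varepsilon\le\kappa\Psi(\delta)$, which proves (a).

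(b) Fix a coordinate vector $u\in\R^k$ and let $\zeta=\sqrt{\delta\sigma}$. Write $\partial$ for the derivative along $u$, and let $DF(d)=(F(d+\zeta u)-F(d))/\zeta$. Since $|DU|\le2$,
\[
|DU(d)|\le\min\{|U(d)|/\zeta,2\}+\min\{|U(d+\zeta u)|/\zeta,2\}.
\]
By (a) and Lemma~\ref{lem:parts}(b), $\E|DU|\le2\delta/\zeta+\zeta/\sigma$.

Let $F$ be either $V(\theta^*;\cdot)$ or $V(\hat\theta;\cdot)$. It is convex or concave along $u$. Hence $DF(d)$ lies between $\partial F(d)$ and $\partial F(d+\zeta u)$, and the difference of these two derivatives has constant sign. As $|\partial F|\le1$, Lemma~\ref{lem:parts}(b) gives $\E|DF-\partial F|\le\zeta/\sigma$. Altogether,
\[
\E|\partial U|\le2\delta/\zeta+3\zeta/\sigma=5\sqrt{\delta/\sigma}.
\]
This proves (b), because $\nabla U=(\pi-\hat\pi,x-\hat x)$ almost surely.

(c) Suppose that $\omega(\pi_i)>0$. Then $0<\pi_i<1$, so $g_i(x;\theta^*)=b_i$. If also $0<\hat\pi_i<1$, then $g_i(\hat x;\hat\theta)=b_i$, and therefore
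\[
|g_i(x;\hat\theta)-g_i(x;\theta^*)|=|g_i(x;\hat\theta)-g_i(\hat x;\hat\theta)|\le KR\norm{x-\hat x}_1.
\]
Otherwise $\omega(\pi_i)\le|\pi_i-\hat\pi_i|$, and the left-hand side is at most $2KR$. Since $\omega\le\frac12$, the integrand in (c) is always at most $KR\big(\frac12\norm{x-\hat x}_1+2|\pi_i-\hat\pi_i|\big)$. Now apply (b) and $5(n/2+2)\le13n$.
\end{proof}

Thus the imputed model reproduces decisions and prices of which it has seen no example. Part (c) adds that each constraint function is accurate where that constraint binds. The following sections convert this into bounds on individual parameters.

\begin{rmk}
The data distribution need only be known approximately. If the law of $d$ is within total variation distance $\zeta$ of a known law satisfying Assumption~\ref{as:data}, we may use the score of the latter. By coupling, the distribution of $\hat\theta$ changes by at most $T\zeta$. Inverse polynomial accuracy is therefore enough.
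\end{rmk}

\section{Nominal linear optimization}\label{sec:nominal}

In this section, $\theta=A$ and $g(x;A)=Ax$, so we may take $K=\sqrt n$. From here on, $X=\prod_{j\in J}X_j$ is a box. The direction \eqref{eq:gamma} becomes the rank-one matrix
\[
\gamma_t=(y_t-v)_+\,r_b\hat x\tp+(v-y_t)_+\,\hat\pi r_c\tp.
\]

\subsection{Recovering the coefficients}

The following lemma is stated for a general $g$ so that we can reuse it in Section~\ref{sec:iu}.

\begin{lem}\label{lem:column}
Adopt the setting of Theorem~\ref{thm:solutions}. Let $Q=[q_0,q_1]\subseteq X_j$. Suppose that for $x_j\in Q$, the function $g(x;\theta)$ equals $a(\theta)x_j$ plus a term that does not depend on $x_j$, where $a:\R^p\to\R^m$ is linear. If $w=\E[\omega(\pi_i)\,\omega_Q(x_j)]$, then
\[
w^2\,\E|a_i(\hat\theta)-a_i(\theta^*)|\le\Lambda:=4\lambda(1+KR/\sigma).
\]
\end{lem}
\begin{proof}
Assume that $w>0$, and condition on $\hat\theta$. Let $a^*=a(\theta^*)$, so that $\norm{a^*}\le KR$. Let $\Delta=|a_i(\hat\theta-\theta^*)|$ and $\zeta=w/(1+KR/\sigma)$. Let $\mathcal E$ be the event $q_0<x_j<q_1-\zeta$.

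On $\mathcal E$, obtain $x^+$ from $x$ by adding $\zeta$ to $x_j$. We claim that $(x^+,\pi)$ is a saddle point of the true problem at $d^+=(b+\zeta a^*,c)$. The Lagrangian is affine in the $j$-th variable on $Q$ and has an interior minimizer there, so it is constant along that segment. Changing $b$ adds a term that does not depend on $x$. Hence $x^+$ minimizes $L(\cdot,\pi;\theta^*,d^+)$. Moreover, $b+\zeta a^*-g(x^+;\theta^*)=b-g(x;\theta^*)$, so $\pi$ is still a maximizer. This proves the claim.

Define
\[
F(d)=\omega(\pi_i)\min\{|g_i(x;\hat\theta-\theta^*)|,\;\zeta\Delta\}\in[0,\zeta\Delta/2].
\]
On $\mathcal E$, the values of $g_i(\cdot;\hat\theta-\theta^*)$ at $x$ and $x^+$ differ by $\zeta\Delta$. The saddle points at $d$ and $d^+$ are almost surely unique, so
\[
F(d)+F(d^+)\ge\zeta\Delta\,\omega(\pi_i)\one_{\mathcal E}\quad\text{almost surely.}
\]
We have $\omega_Q(x_j)\le1$ on $\mathcal E$ and $\omega_Q(x_j)\le\zeta$ off it, so $\E[\omega(\pi_i)\one_{\mathcal E}]\ge w-\zeta/2$. Lemma~\ref{lem:parts}(b) then gives
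\[
2\E F(d)\ge\zeta\Delta\Big(w-\frac\zeta2-\frac{\zeta KR}{4\sigma}\Big)\ge\frac{\zeta\Delta w}{2}.
\]
After averaging over $\hat\theta$, the left-hand side is at most $2\lambda$ by Theorem~\ref{thm:solutions}(c). Substituting $\zeta$ completes the proof.
\end{proof}

\begin{thm}\label{thm:nominal}
In the setting of Theorem~\ref{thm:solutions}, let $w_{ij}=\E[\omega(\pi_i)\,\omega_{X_j}(x_j)]$. Then
\[
w_{ij}^2\,\E|\hat a_{ij}-a^*_{ij}|\le\Lambda\qquad\text{for all }i\in I,\ j\in J.
\]
\end{thm}

\begin{rmk}
All coefficients with $w_{ij}\ge w$ are thus recovered to expected error $\zeta$ with $T$ polynomial in $m,n,R,\nu,1/\sigma,1/\kappa,1/w$ and $1/\zeta$. If $A^*$ is integral, rounding recovers all of these coefficients exactly with probability at least $1-2mn\zeta$, by Markov's inequality.
\end{rmk}

\begin{proof}
Apply Lemma~\ref{lem:column} with $Q=X_j$, taking $a(A)$ to be the $j$-th column of $A$.
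\end{proof}

Geometrically, moving $b$ along column $j$ changes $x_j$ and no other part of the solution. Random right-hand sides contain such movements, and these isolate $a_{ij}$ from the rest of its row. This is why the bound holds for each coefficient separately, even if other coefficients are not identified.

\subsection{Holding the right-hand side or the cost fixed}

The method uses variation in $b$ to reach the dual solution and variation in $c$ to reach the primal solution. We now show that both are needed in general.

\begin{thm}\label{thm:hard}
Let $X=[0,1]^n$ and $A^*\in\{-1,0,1\}^{m\times n}$, with i.i.d.\ instances and exact values. Let one of $b$ and $c$ be a known constant, and let the other satisfy Assumption~\ref{as:data} with $\sigma=1/26$. For either choice, suppose that an algorithm running in time polynomial in $m,n,1/\delta$ always returns a polynomial-time predictor $\hat V$ with $\E|\hat V(d)-V(A^*;d)|\le\delta$. Then Boolean formulas in disjunctive normal form (DNF) are PAC learnable in polynomial time.
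\end{thm}

\begin{rmk}
\citet[Theorem~3.1]{daniely} prove that DNF formulas with $N$ variables and $q(N)\to\infty$ terms are not PAC learnable in polynomial time, assuming that local pseudorandom generators with every polynomial stretch exist (their Assumption~2.1). Under that assumption, no algorithm as in Theorem~\ref{thm:hard} exists.
\end{rmk}

\begin{proof}
Take a formula with terms $S_1,\dots,S_m$, viewed as sets of literals. Introduce a variable $x_j$ for each literal, one further variable $x_0$, and the constraints
\[
x_0+\sum_{j\in S_i}x_j\ge1,\qquad i\in I.
\]
Thus $b$ is the vector of ones. Given a Boolean input, let $\bar c_0=\frac12$, and let $\bar c_j$ be $1$ if literal $j$ is true and $-1$ if it is false. Set $c=\bar c+\xi/8$, where $\xi$ has independent coordinates from $\varphi$. Given the input, the score is $8\rho$, and its second moment matrix is $640\,\mathrm{Id}\preceq26^2\,\mathrm{Id}$ (see the appendix).

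Since $0<c_0<1$, the best $x_0$ in \eqref{eq:forward}, given the other variables, is $\max_i(1-\sum_{j\in S_i}x_j)_+$. This is 1-Lipschitz in each $x_j$, and $|c_j|\ge\frac78>\frac58\ge c_0$. The optimal solution therefore has $x_j=1$ for false literals and $x_j=0$ for true ones. Its coordinate $x_0$ is the value $\chi\in\{0,1\}$ of the formula, and
\[
V=c_0\chi+\sum_{j\ne0}\min\{c_j,0\}.
\]
Labeled examples thus suffice to simulate the observations. To classify a new input, form $c$ and test whether $\hat V-\sum_{j\ne0}\min\{c_j,0\}>c_0/2$. Since $c_0/2\ge3/16$, the expected error rate is at most $16\delta/3$. Drawing the $\xi$ used for classification once and applying Markov's inequality gives a PAC learner.

For fixed $c$, note that on unit boxes the minimax theorem gives $V(A;b,c)=-V(-A\tp;-c,-b)$. This identity exchanges the roles of $b$ and $c$ in the construction.
\end{proof}

\subsection{Numerical example}

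\begin{exmp}
Let $m=1$, $X=[0,1]^2$ and $A^*=(2,4)$. Let $b,c_1,c_2$ be independent copies of $1+\xi/10$, with $\xi$ drawn from $\varphi$, and let the values be exact. The true solution is $x=(0,b/4)$ with $\pi=c_2/4$.

A model $A\in[3,5]\times[1.9,2.1]$ uses only the first variable. Its error $\E[b\,|c_1/a_1-c_2/4|]$ is positive, does not depend on $a_2$, and is smallest at some $a_1\in(3,5)$. The error therefore has a spurious local minimum.

The crossed directions lead out of this region. Take $A=(4,2)$ and $b=1$, and neglect $\tau$. If $c=(1.1,0.9)$, then $v=0.275$ exceeds $y=0.225$. The ideal direction is $-\hat\pi x\tp=-0.275\,(0,\frac14)$, so the update raises $a_2$. If $c=(0.9,1.1)$, the direction is $\pi\hat x\tp=0.275\,(\frac14,0)$, so the update lowers $a_1$.

Here $w_{12}=\frac1{16}$, so Theorem~\ref{thm:nominal} recovers $a_2^*$. In contrast, $w_{11}=0$. No method can recover $a_1^*$, because every $a_1\in[0,3]$ produces the same observations.
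\end{exmp}

\section{Robust linear optimization with interval uncertainty}\label{sec:iu}

Suppose that coefficient $(i,j)$ may take any value in $[a_{ij}-\alpha_{ij},a_{ij}+\alpha_{ij}]$ \citep{bental}. The robust constraint function is
\[
g_i(x;A,\alpha)=\sum_{j\in J}a_{ij}x_j-\sum_{j\in J}\alpha_{ij}|x_j|.
\]
Both $A$ and $\alpha\ge0$ may be unknown. Assumption~\ref{as:forward} holds with the indices of $\alpha$ in $P_2$, and we may take $K=\sqrt{2n}$. One linear program gives a saddle point, and a second gives slopes satisfying \eqref{eq:solve}. Let $X=[-1,1]^n$, and define
\[
w^+_{ij}=\E[\omega(\pi_i)\,\omega_{[0,1]}(x_j)],\qquad w^-_{ij}=\E[\omega(\pi_i)\,\omega_{[-1,0]}(x_j)].
\]

\begin{thm}\label{thm:interval}
In the setting of Theorem~\ref{thm:solutions}, for all $i\in I$ and $j\in J$,
\[
\min\{w^+_{ij},w^-_{ij}\}^2\,\max\big\{\E|\hat a_{ij}-a^*_{ij}|,\;\E|\hat\alpha_{ij}-\alpha^*_{ij}|\big\}\le\Lambda.
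\]
If $\Omega$ fixes $a_{ij}$, then $\max\{w^+_{ij},w^-_{ij}\}^2\,\E|\hat\alpha_{ij}-\alpha^*_{ij}|\le\Lambda$.
\end{thm}
\begin{proof}
The coefficient of $x_j$ in row $i$ is $a_{ij}-\alpha_{ij}$ on $[0,1]$ and $a_{ij}+\alpha_{ij}$ on $[-1,0]$. Lemma~\ref{lem:column} bounds the errors in these two quantities, with weights $w^+_{ij}$ and $w^-_{ij}$. Taking half of their sum and half of their difference gives the first claim. If $a_{ij}$ is fixed, both errors equal $|\hat\alpha_{ij}-\alpha^*_{ij}|$, which gives the second.
\end{proof}

The two signs are what distinguish the planner's caution from the nominal coefficient. When $x_j$ is positive, the constraint depends on $a_{ij}$ and $\alpha_{ij}$ only through their difference.

\section{Robust linear optimization with cardinality constrained uncertainty}\label{sec:ccu}

We now let the deviations $\alpha$ be known and the budgets be unknown \citep{bertsimas}. Row $i$ has $n_i\ge1$ uncertain coefficients and a budget $\Gamma_i^*\in[0,n_i]$. Let $z_{i1}(x)\ge\dots\ge z_{in_i}(x)$ be the corresponding numbers $\alpha_{ij}|x_j|$ in sorted order. The protection function is
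\[
\beta_i(x,\Gamma)=\sum_{l=1}^{n_i}\min\{1,(\Gamma-l+1)_+\}\,z_{il}(x),
\]
and the robust constraint is $a_i\tp x-\beta_i(x,\Gamma_i^*)\ge b_i$.

\subsection{Recovering the budgets}

The protection function is convex in $x$. It is not linear in $\Gamma$, but it is linear between consecutive integers. We therefore search over mixtures of integer budgets:
\[
g_i(x;A,\mu)=a_i\tp x-\sum_{l=1}^{n_i}\mu_{il}\,\beta_i(x,l),\qquad\mu_i\ge0,\quad\sum_l\mu_{il}\le1.
\]
This family contains every budget in $[0,n_i]$. It satisfies Assumption~\ref{as:forward}, and we may take $K=\sqrt n\,(1+\max_i\norm{\alpha_i}_1)$. Each $\beta_i(\cdot,l)$ is the support function of a polytope with a polynomial-size linear description, so a forward solve again takes two linear programs. Theorems~\ref{thm:online} and~\ref{thm:solutions} thus apply with both $A$ and $\Gamma$ unknown.

When $A$ is known, we can convert the imputed mixture $\hat\mu$ into a budget. Draw $N=\lceil1/\delta\rceil$ fresh instances, whose optimal values are not needed, and solve the imputed model on each. Let $\hat F_i(\Gamma)$ be the average of $\omega(\hat\pi_i)\beta_i(\hat x,\Gamma)$ over these instances. Choose $\hat\Gamma_i\in[0,n_i]$ such that
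\begin{equation}\label{eq:budget}
\hat F_i(\hat\Gamma_i)=\sum_l\hat\mu_{il}\hat F_i(l).
\end{equation}
A solution exists, because $\hat F_i$ is continuous and nondecreasing with $\hat F_i(0)=0$.

\begin{thm}\label{thm:budget}
In the setting of Theorem~\ref{thm:solutions}, suppose that $\Omega$ fixes $A$. Let $l_i=\min\{n_i,\lceil\Gamma_i^*\rceil+1\}$ and $w_i=\E[\omega(\pi_i)\,z_{il_i}(x)]$. Then
\[
w_i\,\E\min\{1,|\hat\Gamma_i-\Gamma_i^*|\}\le5\lambda\qquad\text{for all }i\in I.
\]
\end{thm}
\begin{proof}
Let $F(\Gamma)=\E[\omega(\pi_i)\beta_i(x,\Gamma)]$. This function is nondecreasing, and its slope is at least $w_i$ on $[0,l_i]$. Hence
\[
w_i\min\{1,|\hat\Gamma_i-\Gamma_i^*|\}\le|F(\hat\Gamma_i)-F(\Gamma_i^*)|.
\]
Let $D=\max_\Gamma|\hat F_i(\Gamma)-F(\Gamma)|$, where the maximum is attained at an integer. By \eqref{eq:budget},
\[
|F(\hat\Gamma_i)-F(\Gamma_i^*)|\le2D+\Big|\sum_l\hat\mu_{il}F(l)-F(\Gamma_i^*)\Big|.
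\]
Since $A$ is fixed, the last term has expectation at most $\lambda$ by Theorem~\ref{thm:solutions}(c).

It remains to show that $\E D\le2\lambda$. On $X$, each $\beta_i(\cdot,l)$ is bounded by $K$ and is $K$-Lipschitz. So, for all $l$,
\[
|\omega(\hat\pi_i)\beta_i(\hat x,l)-\omega(\pi_i)\beta_i(x,l)|\le K|\hat\pi_i-\pi_i|+\tfrac K2\norm{\hat x-x}_1,
\]
and the right-hand side has expectation at most $\lambda$ by Theorem~\ref{thm:solutions}(b). Given $\hat\theta$, each $\hat F_i(l)$ has variance at most $K^2/N$. The largest of the $n_i$ sampling errors therefore has expectation at most $K\sqrt{n/N}\le\lambda$. Adding the two contributions gives $\E D\le2\lambda$.
\end{proof}

The weight $w_i$ measures how much protection a further unit of budget would add while constraint $i$ binds. The budget is recovered whenever this marginal effect is not negligible.

\subsection{Numerical example}

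\begin{exmp}
Let $m=1$, $X=[0,1]^2$, $A=(8,8)$, $\alpha=(2,2)$ and $\Gamma^*=1$, with $b,c_1,c_2\in[0.95,1.05]$. The true solution is $x=(b/14,b/14)$ with $\pi=(c_1+c_2)/14$. The mixture $\hat\mu=(\frac12,\frac14)$ gives the constraint $\min\{6.5x_1+7.5x_2,\;7.5x_1+6.5x_2\}\ge b$, which has the same solution on all of these instances. The mixture is therefore not identified. However, $\hat F(\Gamma)$ is proportional to $\Gamma$, and \eqref{eq:budget} returns the correct budget $\hat\Gamma=\frac12+2\cdot\frac14=1$.
\end{exmp}

\section{Conclusion}

We have shown that when right-hand sides and costs vary with a known smooth distribution, optimal values are enough to impute bounded convex problems whose constraints are linear in their parameters. With i.i.d.\ instances and suitably centered noise, they also reveal the decisions, the prices, and the coefficients and uncertainty set parameters that the instances exercise. Several limitations remain. The exponents are large: we use on the order of $\varepsilon^{-4}$ observations for excess value error $\varepsilon$, and of $\zeta^{-16}$ for coefficient error $\zeta$ under noise. We do not expect these rates to be optimal. The results also do not cover integer variables, data distributions that cannot be estimated, or parameters that enter nonlinearly, such as deviations and budgets that are both unknown.

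\appendix
\section{Proofs of supplementary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The stated bound holds for $L(x,\pi;\cdot,\cdot)$ at every $(x,\pi)\in X\times[0,1]^m$, so it holds for $V$.

(b) Saddle points exist by the minimax theorem. Writing $V$ as $\max_\pi\min_xL$ shows convexity in $b$, and writing it as $\min_x\max_\pi L$ shows concavity in $c$. Every saddle point $(x,\pi)$ at $(b,c)$ satisfies
\[
V(\theta;b',c)\ge V(\theta;b,c)+\pi\tp(b'-b),\qquad V(\theta;b,c')\le V(\theta;b,c)+x\tp(c'-c).
\]
Hence $(\pi,x)=\nabla_dV$ wherever $V$ is differentiable. By (a) and Rademacher's theorem, this is almost everywhere.

(c) Let $(\hat x,\hat\pi)$ be a saddle point and let $v=V(\theta;d)$. The left inequality of \eqref{eq:solve} then holds with $\zeta=0$. Since $\hat x$ minimizes the finite convex function $L(\cdot,\hat\pi;\theta,d)$ over $X$, some subgradient $u$ at $\hat x$ satisfies $u\tp(x-\hat x)\ge0$ on $X$. By the sum rule, $u=c-H(\theta)\tp\hat\pi$ for some choice of slopes \citep[Theorems~23.8 and~27.4]{rockafellar}. This gives the right inequality with $\zeta=0$. Finally, the maximum in \eqref{eq:solve} is always at least $V(\theta;d)$, and the minimum is at most $V(\theta;d)$ because $\bar g\ge g$.
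\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parts}]
(a) We have $\rho_j=-\varphi'(\xi_j)/\varphi(\xi_j)$, $\E\rho_j=0$ and $\E\rho_j^2=15\int_{-1}^1z^2\,dz=10$. By independence and $\tau\le\sigma$,
\[
\E\norm r^2\le k/\sigma^2+10k/\tau^2\le11k/\tau^2.
\]
The pair $(d_t,d')$ has density $q(d,d')=f_t(d)\prod_j\tau^{-1}\varphi((d_j'-d_j)/\tau)$. For fixed $d'$, this function has compact support and an integrable weak gradient in $d$. Since $\nabla f_t=0$ almost everywhere on $\{f_t=0\}$, the product rule gives $\nabla_dq=-q\,(s_t-\rho/\tau)=-qr$. Integration by parts against the Lipschitz function $F(\cdot,d')$ yields
\[
\int Fr\,q\;\mathrm dd=\int(\nabla_dF)\,q\;\mathrm dd.
\]
Dividing by the marginal density of $d'$ proves the identity.

(b) We have
\[
\int|f_t(d-u)-f_t(d)|\,\mathrm dd\le\int|u\tp\nabla f_t(d)|\,\mathrm dd=\E|u\tp s_t|\le\norm u/\sigma.
\]
The claim follows after subtracting a constant from $F$ so that $|F|\le\ell/2$.
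\end{proof}

\end{document}
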